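\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\FB}{\mathbf{F}}
\newcommand{\GB}{\mathbf{G}}
\newcommand{\HB}{\mathbf{H}}
\newcommand{\PB}{\mathbf{P}}
\newcommand{\aB}{\mathbf{a}}
\newcommand{\uB}{\mathbf{u}}
\newcommand{\vB}{\mathbf{v}}
\newcommand{\wB}{\mathbf{w}}
\newcommand{\xB}{\mathbf{x}}
\newcommand{\yB}{\mathbf{y}}
\newcommand{\zB}{\mathbf{z}}
\newcommand{\OM}{\mathcal{O}}
\newcommand{\RBB}{\mathbb{R}}
\newcommand{\EBB}{\mathbb{E}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\argmax}{\mathop{\rm argmax}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\begin{document}
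\title{Accelerated Value Probing for Finite Sums with Block Gradient Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly stochastic methods minimize an average of $n$ smooth convex functions on $\RBB^d$ by reading one of $B$ gradient blocks of one component at a time.
The best known query bounds have leading term $B\sqrt{n\kappa}$, where $\kappa=LR^2/\epsilon$.
We propose a method that also reads component values, at the same price as blocks, and needs $\tilde{\OM}((n+d)B)+\OM(\sqrt{(n+d\log\kappa)\kappa})$ queries.
When $d\log\kappa\le n$, the factor $B$ disappears from the accelerated term.
For an explicit range of dimensions, we prove that the resulting term $\sqrt{n\kappa}$ is optimal up to a constant, and that every randomized method without function values needs $\Omega(B\sqrt{n\kappa})$ queries.
\end{abstract}

\section{Introduction}
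We study the composite problem
\begin{equation}\label{eqn: problem}
\min_{\xB\in\RBB^d}\FB^\PB(\xB)=\FB(\xB)+\PB(\xB),\qquad \FB(\xB)=\frac1n\sum_{i=1}^n f_i(\xB),
\end{equation}
with smooth convex components $f_i$ and a known convex regularizer $\PB$.
The variable is split into $B$ blocks.
We ask how often a method must access the components if each access touches one sample and returns at most one block.
Write $\kappa=LR^2/\epsilon$, where $L$ is the smoothness of the components, $R$ bounds the initial distance to a solution, and $\epsilon$ is the accuracy.

Variance Reduction (VR) methods such as SVRG \cite{svrg} economize on samples.
Their accelerated versions, Katyusha \cite{katyusha}, Varag \cite{varag}, VRADA \cite{vrada} and RECAPP \cite{recapp}, have brought the number of component gradients down to $\OM(n\log\log n+\sqrt{n\kappa})$.
This nearly meets the lower bound of Woodworth and Srebro \cite{ws}.
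Each of these gradients, however, consists of $B$ blocks.

Coordinate Descent (CD) methods economize on blocks.
They were accelerated by Nesterov \cite{nesterov} and, for composite problems, in APPROX \cite{approx}.
Each of their steps reads one block of all $n$ components.

MRBCD \cite{mrbcd} and S2CD \cite{s2cd} sample components and blocks together.
Shen, Qian, Zhang and Zhou \cite{avrbcd} accelerated this scheme in AVRBCD, whose convergence theorem is our starting point, and ADSG \cite{adsg} sharpened their bound.
As Table \ref{table: complexity} shows, the leading term of these methods is still at least $B\sqrt{n\kappa}$, as if whole gradients were read.

Cutting plane methods \cite{levin,newman,lsw} trade the dependence on $\kappa$ for dependence on $d$.
For sums whose $i^{th}$ term depends on $d_i$ coordinates, $\tilde{\OM}(\sum_i d_i)$ component gradients suffice \cite{dong,ghadiri}, which is $\tilde{\OM}(nd)$ for dense components.
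An incremental variant is studied in \cite{sugishita}.

We propose Accelerated Value Probing (AVP).
It tests sampled components by their values and reads gradient blocks only when a test fails.
With $m=\OM(n+d\log\kappa)$, our results are the following.
\begin{enumerate}
\item AVP uses $\OM(mB\log\kappa)$ gradient blocks and $\OM(m\log n\log\kappa+\sqrt{m\kappa})$ values in expectation (Theorem \ref{theorem: main}). The accelerated term does not depend on $B$.
\item The same bound holds in the proximal and non-proximal cases, and $\PB$ need not be separable.
\item The bound is nearly optimal when $(\kappa/n)^{3/2}\lesssim d\lesssim n$, up to logarithms. If the blocks also have size $d/B\gtrsim(\kappa/n)^{3/2}$, no method can remove the factor $B$ without function values (Theorem \ref{theorem: lower}).
\end{enumerate}
These are results about queries.
AVP computes centroids between queries, so it does not retain the cheap arithmetic of AVRBCD.
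Its additive term also grows with $d$, and it brings no gain when $d\ge\sqrt{n\kappa}$.

\begin{table}[t]
\centering
\caption{Total number of queries for $L$-smooth components. Here $\epsilon_0$ is the initial sub-optimality, $L_B$ is the block smoothness of $\FB$, $\tilde\kappa=\max\{BL_B,L\}R^2/\epsilon\ge\kappa$, and $m=\OM(n+d\log\kappa)$. The count for AVP includes its value queries.}
\label{table: complexity}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Method & Queries\\ \hline
AVRBCD \cite{avrbcd} & $\OM(nB\sqrt{\epsilon_0/\epsilon}+B\sqrt{n\tilde\kappa})$, times $\sqrt B$ if $\PB\not\equiv0$\\ \hline
APPROX \cite{approx} & $\OM(nB\sqrt{(\epsilon_0+L_BR^2)/\epsilon})$\\ \hline
ADSG \cite{adsg} & $\OM(nB\log(\epsilon_0/\epsilon)+B\sqrt{n\kappa})$\\ \hline
VRADA \cite{vrada} & $\OM(nB\log\log n+B\sqrt{n\kappa})$\\ \hline
Cutting planes \cite{lsw,dong} & $\tilde{\OM}(nBd)$\\ \hline
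AVP (Theorem \ref{theorem: main}) & $\OM(m(B+\log n)\log\kappa+\sqrt{m\kappa})$\\ \hline
\end{tabular}
\end{table}

\section{Preliminary}
This section fixes the model and recalls two facts about log-concave measures.

\subsection{Notation \& Assumptions}
The variable has $B$ blocks of size $d/B$, and $[\xB]_l$ is the $l^{th}$ of them.
Norms are Euclidean, logarithms are natural, and $[a]_+=\max\{a,0\}$.
Let $n\ge2$.
Each $f_i:\RBB^d\to\RBB$ is convex and has an $L_i$-Lipschitz gradient, with $L_i>0$ known.
We put $L=\frac1n\sum_iL_i$.
The function $\PB$ is proper, closed and convex.
We are given $\xB_0$ and $R$ such that some minimizer $\xB^*$ lies in
\[
X=\{\xB\in\mathrm{dom}\,\PB:\|\xB-\xB_0\|\le R\},
\]
and we assume $\kappa=LR^2/\epsilon\ge4$.
A point $\xB$ is $\epsilon$-accurate if $\FB^\PB(\xB)-\FB^\PB(\xB^*)\le\epsilon$.

If $h\ge0$ is $M$-smooth on $\RBB^d$, then $\|\nabla h\|^2\le2Mh$. Consequently
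\begin{equation}\label{eqn: self bounding}
h(\xB)\le h(\yB)+\sqrt{2Mh(\yB)}\,\|\xB-\yB\|+\frac M2\|\xB-\yB\|^2\le2h(\yB)+M\|\xB-\yB\|^2 .
\end{equation}

\subsection{Value and Block Queries}
A \emph{value query} returns $f_i(\xB)$, and a \emph{block query} returns $[\nabla f_i(\xB)]_l$.
We denote their numbers by $Q_0$ and $Q_1$, and the total cost is $Q_0+Q_1$.
An inner iteration of AVRBCD makes two block queries.

Equal prices are natural in Empirical Risk Minimization, where $f_i(\xB)=\phi_i(\aB_i^\top\xB)$.
There a block query already computes $\aB_i^\top\xB$, and this number determines the value.

\subsection{Centroids of Log-Concave Measures}
Let $K$ be nonempty, compact and convex.
Integrals and volumes on $K$ use the Lebesgue measure of its affine hull, or the unit mass if $K$ is a point.

\begin{fact}\label{fact}
Let $\beta>0$, let $S:\RBB^d\to\RBB$ be convex, and let $\pi$ be the probability measure on $K$ with density proportional to $\exp(-\frac\beta2\|\yB-\xB_0\|^2-S(\yB))$. Let $\zB$ be its mean. For every $\vB\in\RBB^d$,
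\begin{enumerate}
\item[(i)] $\pi\{\yB:\langle\vB,\yB-\zB\rangle\ge0\}\ge1/e$;
\item[(ii)] $\mathrm{Var}_\pi\langle\vB,\yB\rangle\le\|\vB\|^2/\beta$.
\end{enumerate}
\end{fact}
Part (i) is Gr\"unbaum's inequality for log-concave measures \cite[Lemma 5.12]{lv}.
Part (ii) is due to Brascamp and Lieb \cite[Theorem 5.1]{bl}.

\section{Methodology}
AVP is listed in Algorithms \ref{alg: outer} and \ref{alg: epoch}.
The first maintains a certified optimality gap, and the second is one epoch, which tries to reduce that gap.

\subsection{AVP}
We keep an affine minorant $g_i\le f_i$ of every component, a snapshot $\tilde\xB\in X$, and a gap bound $\Delta$. Define
\begin{equation}\label{eqn: defs}
\GB=\frac1n\sum_ig_i,\qquad h_i=\frac{f_i-g_i}{n},\qquad \HB=\sum_ih_i,\qquad\lambda=\min_X(\GB+\PB).
\end{equation}
Then $\FB^\PB=\GB+\PB+\HB$ and $\lambda\le\FB^\PB(\xB^*)$.
Each $h_i$ is nonnegative, convex and $L_i/n$-smooth, and $\HB$ is $L$-smooth.
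The algorithm preserves the invariant
\begin{equation}\label{eqn: invariant}
\FB^\PB(\tilde\xB)-\lambda\le\Delta\le LR^2/2 .
\end{equation}
An epoch works on the nonempty compact convex set
\begin{equation}\label{eqn: K}
K=\{\xB\in X:\GB(\xB)+\PB(\xB)\le\lambda+\Delta/4\}.
\end{equation}
It looks either for a point of $K$ where $\HB$ is small, or for new minorants that raise $\lambda$.
This outer loop follows the level method \cite{level}, and one minorant per component is kept as in MISO \cite{miso}.
The parameters are
\begin{equation}\label{eqn: parameters}
m=n+\lceil17d\log(8000\kappa)\rceil,\qquad\theta=\frac1{1536},\qquad
N=\Big\lceil12m(8+\log n)+68R\sqrt{mL/\Delta}\Big\rceil .
\end{equation}
We have not optimized the constants.

\begin{algorithm}[t]
\caption{AVP}\label{alg: outer}
\begin{algorithmic}[1]
\REQUIRE $\xB_0,R,\epsilon,\{L_i\}$
\STATE $g_i\leftarrow f_i(\xB_0)+\langle\nabla f_i(\xB_0),\cdot-\xB_0\rangle$ for all $i$;
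\STATE pick $\tilde\xB\in\argmin_X(\GB+\PB)$; $\Delta\leftarrow LR^2/2$;
\WHILE{$\Delta>\epsilon$}
\STATE form $\{h_i\}$, $\lambda$, $K$, $N$ by (\ref{eqn: defs}), (\ref{eqn: K}), (\ref{eqn: parameters}), and run Algorithm \ref{alg: epoch};
\IF{it returns bundles $\{\hat f_i\}$}
\STATE $g_i\leftarrow g_i'$ from Proposition \ref{prop: aggregation} for all $i$; $\Delta\leftarrow(1-\theta)\Delta$;
\ELSIF{it returns $\bar\zB$ and $\HB(\bar\zB)\le\Delta/2$}
\STATE $\tilde\xB\leftarrow\bar\zB$; $\Delta\leftarrow(1-\theta)\Delta$;
\ENDIF
\ENDWHILE
\RETURN $\tilde\xB$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{One epoch of AVP}\label{alg: epoch}
\begin{algorithmic}[1]
\STATE $S\leftarrow0$; $w_i\leftarrow0$, $c_i\leftarrow0$, $\hat f_i\leftarrow g_i$ for all $i$; $\zB\leftarrow\zB(S)$; $\tau\leftarrow\tau(\wB)$;
\FOR{$t\leftarrow1$ \TO $N$}
\STATE $\zB_t\leftarrow\zB$; sample $i=i_t$ from (\ref{eqn: sampling});
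\WHILE{$h_i(\zB)>\tau_i\Delta/8$}
\STATE read the $B$ blocks of $\nabla f_i(\zB)$;
\STATE $\hat f_i\leftarrow\max\{\hat f_i,\ f_i(\zB)+\langle\nabla f_i(\zB),\cdot-\zB\rangle\}$;
\STATE $S\leftarrow S+\frac{8}{\tau_i\Delta}\,[h_i(\zB)+\langle\nabla h_i(\zB),\cdot-\zB\rangle]_+$;
\STATE $w_i\leftarrow w_i+\frac1{2\tau_i}$; $c_i\leftarrow c_i+1$;
\STATE \textbf{if} $\min_KS>m/16$ \textbf{then return} the bundles $\hat f_1,\dots,\hat f_n$;
\STATE $\zB\leftarrow\zB(S)$; $\tau\leftarrow\tau(\wB)$;
\ENDWHILE
\ENDFOR
\RETURN $\bar\zB=\frac1N\sum_{t=1}^N\zB_t$
\end{algorithmic}
\end{algorithm}

\subsection{Probes and Cuts}
We call one pass through the for loop of Algorithm \ref{alg: epoch} a \emph{step}.
One test of its while condition is a \emph{probe} and costs one value query.
One execution of the while body is a \emph{cut} and costs $B$ block queries.
Three rules drive the epoch.

\paragraph{Query point.}
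As in the center of gravity method \cite{levin,newman}, we query a centroid. Put
\[
Z(S)=\int_K\exp\Big(-\frac{m\|\yB-\xB_0\|^2}{16R^2}-S(\yB)\Big)d\yB ,
\]
and let $\zB(S)\in K$ be the mean of the corresponding probability measure.
Using centroids limits the number of cuts, and the Gaussian factor limits their movement.

\paragraph{Thresholds.}
A probability vector $\tau$ divides the tolerance $\Delta/8$ among the components.
With $\eta=(\log n)/m$, let
\[
\Psi(\tau)=-\sum_i\log(n\tau_i)+\frac1\eta\sum_i\tau_i\log(n\tau_i),\qquad
\tau(\wB)=\argmax_{\tau>0,\ \sum_i\tau_i=1}\{\langle\wB,\tau\rangle-\Psi(\tau)\}.
\]
This mixture of entropy and log-barrier is borrowed from the bandit literature \cite{bcl}.

\paragraph{Sampling.}
If component $i$ has produced $c_i$ cuts in the epoch, it is drawn with probability
\begin{equation}\label{eqn: sampling}
p_i=\frac{1+b_i+c_i}{\sum_j(1+b_j+c_j)},\qquad b_i=\frac{mL_i}{nL}.
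\end{equation}
Favoring constraints that were violated before is the idea of Clarkson's algorithm \cite{clarkson}.
Our weights grow additively, so their sum stays $\OM(m)$.

\subsection{Aggregation}
Each bundle $\hat f_i$ is a maximum of finitely many affine minorants of $f_i$.
It can be compressed to one minorant without weakening the lower bound.

\begin{proposition}\label{prop: aggregation}
There are convex combinations $g_i'$ of the affine pieces of $\hat f_i$ such that
\[
\min_X\Big(\frac1n\sum_ig_i'+\PB\Big)=\min_X\Big(\frac1n\sum_i\hat f_i+\PB\Big).
\]
\end{proposition}
\begin{proof}
The combination weights range over a product of simplices, which is compact and convex.
The function $\frac1n\sum_ig_i'(\xB)+\PB(\xB)$ is affine in the weights, and convex and lower semicontinuous in $\xB$ on the convex set $X$.
Its maximum over the weights is $\frac1n\sum_i\hat f_i(\xB)+\PB(\xB)$.
Under these conditions Sion's minimax theorem \cite{sion} lets us exchange the minimum and the maximum, and the maximum is attained.
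\end{proof}

\section{Convergence Analysis}
We first show that an epoch makes few cuts, whatever indices are sampled.
We then show that $N$ steps suffice with probability $1/2$.
The regularizer enters an epoch only through $K$, so one argument covers the proximal and non-proximal cases.

\subsection{The Number of Cuts}
The following two lemmas are proved in the appendix.

\begin{lemma}\label{lemma: thresholds}
Start from $\wB=0$ and make at most $m$ updates $w_i\leftarrow w_i+1/(2\tau_i(\wB))$, with arbitrary indices $i$.
An update with index $i$ increases $\tau_i(\wB)$ by at most $\eta$, and $\max_jw_j\le6m$ throughout.
\end{lemma}

Call a step \emph{complete} if it ends without returning bundles.
For a complete step $t$, let $\zB_{t+1}$ be the centroid at its end.

\begin{lemma}\label{lemma: cuts}
Suppose (\ref{eqn: invariant}) holds and $\Delta>\epsilon$. In every run of Algorithm \ref{alg: epoch},
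\begin{enumerate}
\item[(a)] there are at most $m$ cuts;
\item[(b)] the sum of $\|\zB_{t+1}-\zB_t\|^2$ over the complete steps is at most $4R^2$;
\item[(c)] if bundles are returned, then $\min_X(\frac1n\sum_i\hat f_i+\PB)\ge\lambda+\theta\Delta$.
\end{enumerate}
\end{lemma}

\subsection{Acceleration by Averaging}
AVP has no momentum step, and its acceleration has a different source.
A component that would fail its probe is sampled and repaired within $\OM(m)$ steps on average.
The displacement needed for the repair therefore enters $\bar\zB$ with weight about $m/N$, and smoothness squares this factor.
The next lemma makes this precise.

\begin{lemma}\label{lemma: key}
Suppose (\ref{eqn: invariant}) holds and $\Delta>\epsilon$.
With probability at least $1/2$, Algorithm \ref{alg: epoch} returns either bundles or a point $\bar\zB$ with $\HB(\bar\zB)\le\Delta/2$.
\end{lemma}
\begin{proof}
Condition on the state at the start of the epoch.
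Let $p_{i,t}$ and $\tau_{i,t}$ be the probabilities and thresholds at the start of step $t$.
Once $i_t$ is drawn, the step is deterministic.
For \emph{every} $i$, we can therefore define $\yB_{i,t}$ by what would happen if $i_t=i$.
If the step would be complete, $\yB_{i,t}$ is the centroid at its end. Otherwise $\yB_{i,t}=\tilde\xB$. Put
\[
\delta_{i,t}=\|\yB_{i,t}-\zB_t\|,\qquad e_{i,t}=\big[h_i(\yB_{i,t})-\tau_{i,t}\Delta/8\big]_+ .
\]
If the epoch has returned before step $t$, put $\delta_{i,t}=e_{i,t}=0$ and $p_{i,t}=1/n$, and draw a dummy index $i_t$.
All of $\delta_{i,t}$, $e_{i,t}$, $p_{i,t}$ are determined by $i_1,\dots,i_{t-1}$.
By Lemma \ref{lemma: cuts}(a), the denominator in (\ref{eqn: sampling}) is at most $n+2m\le3m$.

\emph{The error of the average.}
Define
\[
C_i=\sum_{t=1}^N\delta_{i,t},\qquad W=\frac2N\sum_{i,t}e_{i,t}+\frac1{N^2}\sum_i\frac{L_i}nC_i^2 .
\]
Suppose all $N$ steps are complete, and let $\bar\yB_i=\frac1N\sum_t\yB_{i,t}$.
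Then $\|\bar\zB-\bar\yB_i\|\le C_i/N$. By (\ref{eqn: self bounding}) and convexity,
\[
h_i(\bar\zB)\le2h_i(\bar\yB_i)+\frac{L_i}n\frac{C_i^2}{N^2}
\le\frac2N\sum_t\Big(\frac{\tau_{i,t}\Delta}8+e_{i,t}\Big)+\frac{L_i}n\frac{C_i^2}{N^2}.
\]
Summing over $i$ and using $\sum_i\tau_{i,t}=1$ gives $\HB(\bar\zB)\le\Delta/4+W$.
By Markov's inequality, it now suffices to prove $\EBB W\le\Delta/8$.

\emph{Bounds along the sampled path.}
In a complete step with $k$ cuts, $\delta_{i_t,t}=\|\zB_{t+1}-\zB_t\|$.
The last probe of that step is passed with a threshold of at most $\tau_{i_t,t}+k\eta$, by Lemma \ref{lemma: thresholds}.
Hence $e_{i_t,t}\le k\eta\Delta/8$.
At most one executed step is not complete.
In that step $\delta_{i_t,t}\le2R$ and $e_{i_t,t}\le\HB(\tilde\xB)\le\FB^\PB(\tilde\xB)-\lambda\le\Delta$.
Lemma \ref{lemma: cuts} thus gives, on every path,
\begin{equation}\label{eqn: path}
\sum_t\delta_{i_t,t}^2\le8R^2,\qquad\sum_te_{i_t,t}\le\frac{m\eta\Delta}8+\Delta=\frac{(8+\log n)\Delta}8 .
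\end{equation}
Since $p_{i,t}\ge1/(3m)$, it follows that
\begin{equation}\label{eqn: excess}
\EBB\sum_{i,t}e_{i,t}=\EBB\sum_t\frac{e_{i_t,t}}{p_{i_t,t}}\le\frac{3m(8+\log n)\Delta}8 .
\end{equation}

\emph{The displacements.}
Let $D_i=\sum_{t:\,i_t=i}\delta_{i,t}/p_{i,t}$.
A term of this sum is nonzero only if its step makes a cut.
The nonzero terms therefore start with distinct values of the counter $c_i$.
By Cauchy--Schwarz,
\[
D_i^2\le\sum_{c=0}^\infty\frac{9m^2}{(1+b_i+c)^2}\sum_{t:\,i_t=i}\delta_{i,t}^2\le\frac{9m^2}{b_i}\sum_{t:\,i_t=i}\delta_{i,t}^2 .
\]
With $b_i=mL_i/(nL)$ and (\ref{eqn: path}), this yields $\sum_i\frac{L_i}nD_i^2\le72mLR^2$.

We pass from $D_i$ to $C_i$ by the argument for the dual Doob inequality \cite{bdg}.
The partial sum $C_{i,t}=\sum_{u\le t}\delta_{i,u}$ is determined before $i_t$ is drawn, and $C_{i,t}\le C_i$. So
\[
\EBB C_i^2\le2\,\EBB\sum_t\delta_{i,t}C_{i,t}
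=2\,\EBB\sum_{t:\,i_t=i}\frac{\delta_{i,t}}{p_{i,t}}C_{i,t}
\le2\,\EBB[D_iC_i]\le2\sqrt{\EBB D_i^2\;\EBB C_i^2}.
\]
All these variables are bounded, so $\EBB C_i^2\le4\EBB D_i^2$.
Together with (\ref{eqn: excess}) and (\ref{eqn: parameters}), we obtain
\[
\EBB W\le\frac{3m(8+\log n)\Delta}{4N}+\frac{288\,mLR^2}{N^2}\le\frac\Delta{16}+\frac\Delta{16}.\qedhere
\]
\end{proof}

\begin{theorem}\label{theorem: main}
Algorithm \ref{alg: outer} terminates almost surely, and its output is always $\epsilon$-accurate.
With $m=n+\lceil17d\log(8000\kappa)\rceil$, we have
\[
\EBB Q_1=\OM(mB\log\kappa),\qquad\EBB Q_0=\OM\big(m\log n\log\kappa+\sqrt{m\kappa}\big),
\]
where the hidden constants are absolute.
\end{theorem}
\begin{proof}
Initially $\FB^\PB(\tilde\xB)-\lambda=\HB(\tilde\xB)\le LR^2/2$ by smoothness, so (\ref{eqn: invariant}) holds.

Suppose an epoch returns bundles.
The new $g_i$ are affine minorants of $f_i$.
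By Lemma \ref{lemma: cuts}(c) and Proposition \ref{prop: aggregation}, $\lambda$ grows by at least $\theta\Delta$, while $\tilde\xB$ is unchanged.
Suppose instead that $\bar\zB$ is accepted. As $\bar\zB\in K$,
\[
\FB^\PB(\bar\zB)-\lambda\le\Delta/4+\Delta/2\le(1-\theta)\Delta .
\]
In the remaining case nothing changes.
Thus (\ref{eqn: invariant}) is preserved.
Since $\lambda\le\FB^\PB(\xB^*)$, the output is $\epsilon$-accurate.

Epochs are run at the values $\Delta_s=(1-\theta)^sLR^2/2$ that exceed $\epsilon$.
There are $\OM(\log\kappa)$ such values, and summing a geometric series gives
\[
\sum_s\Delta_s^{-1/2}\le\frac{\epsilon^{-1/2}}{1-\sqrt{1-\theta}}=\OM(\epsilon^{-1/2}).
\]
By Lemma \ref{lemma: key}, the expected number of epochs at each value is at most $2$.
By Lemma \ref{lemma: cuts}(a), an epoch makes at most $mB$ block queries and $N+m$ probes.
Testing $\bar\zB$ takes $n$ further value queries.
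The initialization takes $nB$ block queries and $n$ value queries.
Summing over $s$, with $N$ from (\ref{eqn: parameters}), proves the bounds.
\end{proof}

\begin{corollary}\label{corollary: rate}
If $d\log\kappa\le n$, AVP finds an $\epsilon$-accurate solution of (\ref{eqn: problem}) with
\[
\OM\Big(n(B+\log n)\log\kappa+R\sqrt{nL/\epsilon}\Big)
\]
queries in expectation.
\end{corollary}

\subsection{Overall Complexity}
In the setting of Corollary \ref{corollary: rate}, the accelerated term of AVP is smaller than those of VRADA and ADSG by a factor $B$.
Against AVRBCD, the factor is at least $B$ in the non-proximal case and at least $B^{3/2}$ in the proximal case.
The term $nB\sqrt{\epsilon_0/\epsilon}$ of AVRBCD is replaced by one that is logarithmic in $1/\epsilon$.

There is also a gain over APPROX, however small $L_B$ is.
A convex $L_B$-block-smooth function $\FB$ is $BL_B$-smooth \cite{nesterov}.
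Since $n\FB-f_i$ is convex, we may then take $L_i\le nBL_B$.
Our accelerated term is therefore $\OM(nR\sqrt{BL_B/\epsilon})$, against $nBR\sqrt{L_B/\epsilon}$ for APPROX.

For general $d$, Theorem \ref{theorem: main} improves on $B\sqrt{n\kappa}$ whenever $m\log n\log\kappa\ll\sqrt{n\kappa}$ and $m\ll nB^2$.
This includes problems with $d\gg n$.
Two regimes favor other methods.
Plain cutting planes are better once $\sqrt{m\kappa}$ exceeds $\tilde{\OM}(nBd)$.
For very unequal $L_i$, the method of \cite{jst} can be better, since it depends on $\sum_i\sqrt{L_i/n}$ in place of $\sqrt{nL}$.

\section{Lower Bounds}
We now show that the accelerated term cannot be reduced further, and that function values are needed to reach it.
The bound of \cite{ws} does not answer these questions, because its dimension is much larger than $n$.

Consider any randomized method that makes at most $Q_0$ value queries and $Q_1$ block queries, at arbitrary points.
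Call it \emph{successful} if, on every instance with $L_i=L$, $\PB\equiv0$, $\xB_0=0$ and a minimizer of norm at most $R$, its output is $\epsilon$-accurate with probability at least $3/4$.
By Markov's inequality, AVP is successful when stopped at eight times each of its expected query bounds.

\begin{theorem}\label{theorem: lower}
Let $\kappa\ge1500n$. Every successful method satisfies the following.
\begin{enumerate}
\item[(a)] $Q_0/d+Q_1/B\ge n/2$.
\item[(b)] For every integer $1\le J\le B$ with $d\ge J(\kappa/n)^{3/2}\log(B\kappa)$,
\[
Q_0+Q_1/J\ge\sqrt{n\kappa}/1000 .
\]
\end{enumerate}
\end{theorem}
The proof is in the appendix.
Taking $J=1$ and $J=B$, and using $d\ge B$ in part (a), gives the following.

\begin{corollary}\label{corollary: tight}
Let $\kappa\ge1500n$ and $(\kappa/n)^{3/2}\log(B\kappa)\le d\le n/\log\kappa$.
The optimal total number of queries is
\[
\Omega\big(nB+\sqrt{n\kappa}\big)\qquad\text{and}\qquad\OM\big(n(B+\log n)\log\kappa+\sqrt{n\kappa}\big).
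\]
In particular, it is $\Theta(\sqrt{n\kappa})$ when $\sqrt{\kappa/n}\ge(B+\log n)\log\kappa$.
If $d/B\ge(\kappa/n)^{3/2}\log(B\kappa)$, every successful method with $Q_0\le Q_1/B$ needs $\Omega(B\sqrt{n\kappa})$ queries.
\end{corollary}
The last statement covers methods that use no values, such as AVRBCD, ADSG and VRADA.
It also covers methods that read a value only together with a whole gradient.
For example, let $B$ be large, $d=B^8$, $n=B^9$ and $\kappa=B^{13}$.
The complexity is then $\Theta(B^{11})$, while all such methods need $\Omega(B^{12})$ queries.

\section{Conclusion}
When samples outnumber coordinates, the accelerated part of the work in finite-sum minimization can be done with function values, and gradients are needed for only a polylogarithmic number of passes.
This removes the factor $B$ from the leading term of the best known bounds, and the new term is optimal in the range of Corollary \ref{corollary: tight}.
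We do not know whether the additive term $dB$ is necessary, or whether the same query bound can be reached with cheap arithmetic.

\appendix
\section*{Appendix}
We prove Lemmas \ref{lemma: thresholds} and \ref{lemma: cuts} and Theorem \ref{theorem: lower}.

\section{Proof of Lemma \ref{lemma: thresholds}}
The function $\Psi$ is strictly convex and tends to infinity at the boundary of the simplex, so $\tau(\wB)$ is well defined.
Let $\varphi(a)=-1/a+\eta^{-1}\log a$, which is increasing on $(0,\infty)$.
The optimality conditions say that $\varphi(\tau_j)=w_j-\nu$ for all $j$ and some scalar $\nu$.

Consider an update with index $i$, and mark the new quantities with primes.
We have $\nu'\ge\nu$, since otherwise every coordinate of $\tau$ would increase. Hence
\[
\Big(\frac1{\tau_i}-\frac1{\tau_i'}\Big)+\frac1\eta\log\frac{\tau_i'}{\tau_i}\le\frac1{2\tau_i}.
\]
If $\tau_i'>\tau_i$, both terms on the left are positive, so each is at most $1/(2\tau_i)$. This gives
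\[
\tau_i'\le2\tau_i,\qquad\tau_i'-\tau_i\le\tau_i'\log\frac{\tau_i'}{\tau_i}\le\frac{\eta\tau_i'}{2\tau_i}\le\eta .
\]
The bounds $\tau_i'\le2\tau_i$ and $\tau_i'-\tau_i\le\eta$ are trivial if $\tau_i'\le\tau_i$.

Let $\Psi^*(\wB)$ be the maximum value in the definition of $\tau(\wB)$.
Both terms of $\Psi$ are nonnegative by Jensen's inequality and vanish at the uniform vector, so $\Psi^*(0)=0$.
Each update satisfies
\[
\Psi^*(\wB')-\Psi^*(\wB)\le\langle\wB'-\wB,\tau'\rangle=\frac{\tau_i'}{2\tau_i}\le1 .
\]
Thus $\Psi^*(\wB)\le m$ throughout.
Let $\sigma$ be the average of the uniform vector and the $j^{th}$ unit vector.
Its entries lie in $[\frac1{2n},1]$, so $\Psi(\sigma)\le n\log2+\eta^{-1}\log n\le2m$.
As $\wB\ge0$, we conclude that $w_j/2\le\langle\wB,\sigma\rangle\le\Psi^*(\wB)+\Psi(\sigma)\le3m$. \qed

\section{Proof of Lemma \ref{lemma: cuts}}
Consider a time at which $r\le m$ cuts have been made.
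Put $\hat h_i=(\hat f_i-g_i)/n$, so that $0\le\hat h_i\le h_i$.
A cut on component $i$ adds at most $8\hat h_i/(\tau_i\Delta)$ to $S$, and it adds $1/(2\tau_i)$ to $w_i$.
Since $\hat h_i$ only grows, Lemma \ref{lemma: thresholds} gives
\begin{equation}\label{eqn: S bound}
0\le S\le\frac{16}\Delta\sum_iw_i\hat h_i\le\frac{96m}\Delta\sum_i\hat h_i\le\frac{96m}\Delta\HB .
\end{equation}
By (\ref{eqn: invariant}), $\HB(\tilde\xB)\le\Delta\le LR^2/2$.
Then (\ref{eqn: self bounding}) gives $\HB\le2\Delta+4LR^2\le5LR^2$ on $K$.
Since $\Delta>\epsilon$, we obtain $S\le480m\kappa$ on $K$.

\paragraph{Part (a).}
Suppose $S(\uB)\le m/16$ for some $\uB\in K$, and let $\rho=1/(8000\kappa)$.
On the subset $(1-\rho)\uB+\rho K$ of $K$, convexity gives $S\le m/16+480m\kappa\rho\le m/8$.
This subset has volume at least $\rho^d\vol(K)$.
The quadratic term in the definition of $Z$ lies in $[0,m/16]$ on $K$.
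Using $Z(0)\le\vol(K)$ and $d\log(1/\rho)<m/16$, we get
\begin{equation}\label{eqn: Z lower}
\min_KS\le m/16\quad\Longrightarrow\quad Z(S)\ge e^{-3m/16}\rho^d\vol(K)>e^{-m/4}Z(0).
\end{equation}

A cut at $\zB$ is made only when $h_i(\zB)>\tau_i\Delta/8$.
The function it adds to $S$ is therefore nonnegative, and at least $1$ on $\{\yB:\langle\nabla h_i(\zB),\yB-\zB\rangle\ge0\}$.
By Fact \ref{fact}(i), the cut multiplies $Z$ by at most
\[
1-e^{-1}(1-e^{-1})<0.77<e^{-1/4}.
\]
After $m$ cuts we would have $Z(S)\le e^{-m/4}Z(0)$.
By (\ref{eqn: Z lower}), $\min_KS>m/16$ at that time, and the epoch returns.

\paragraph{Part (b).}
Let $S\le S'$ be the functions at the start and the end of a complete step.
Let $\pi,\pi'$ be their measures and $\zB,\zB'$ their centroids.
Put $\beta=m/(8R^2)$ and fix $\vB\in\RBB^d$.
The function $\psi(a)=\log\EBB_\pi e^{a\langle\vB,\yB-\zB\rangle}$ satisfies $\psi(0)=\psi'(0)=0$.
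Its second derivative is the variance of $\langle\vB,\yB\rangle$ under the measure defined by the convex function $S-a\langle\vB,\cdot\rangle$.
Fact \ref{fact}(ii) thus gives $\psi(1)\le\|\vB\|^2/(2\beta)$.

Since $d\pi'/d\pi\le Z(S)/Z(S')$, Jensen's inequality yields
\[
\langle\vB,\zB'-\zB\rangle\le\log\EBB_{\pi'}e^{\langle\vB,\yB-\zB\rangle}\le\log\frac{Z(S)}{Z(S')}+\frac{\|\vB\|^2}{2\beta}.
\]
Choosing $\vB=\beta(\zB'-\zB)$, we obtain
\[
\|\zB'-\zB\|^2\le\frac{16R^2}m\log\frac{Z(S)}{Z(S')} .
\]
These logarithms telescope over the complete steps.
At the end of the last one we still have $\min_KS\le m/16$, so their sum is at most $m/4$ by (\ref{eqn: Z lower}).

\paragraph{Part (c).}
We have $\frac1n\sum_i\hat f_i+\PB=\GB+\PB+\sum_i\hat h_i$.
On $X\setminus K$ this exceeds $\lambda+\Delta/4$.
On $K$, the stopping rule and (\ref{eqn: S bound}) give $\sum_i\hat h_i>\Delta/1536=\theta\Delta$, while $\GB+\PB\ge\lambda$. \qed

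\section{Proof of Theorem \ref{theorem: lower}}
In both parts we draw a random instance, fix the random bits of the method, and bound its probability of success.
If the method receives answers that fit no admissible instance, we let it continue arbitrarily within its budgets.
Its output is denoted by $\hat\xB$.

\subsection{Part (a)}
Let $f_i(\xB)=\frac L2\|\xB\|^2-L\langle\zeta_i,\xB\rangle$, with independent $\zeta_i\sim\mathcal N(0,\sigma^2I)$ and $\sigma^2=nR^2/(100d)$.
The minimizer is the average $\bar\zeta$.
By Markov's inequality, $\|\bar\zeta\|\le R$ with probability at least $0.99$.
A successful method is therefore $\epsilon$-accurate with probability above $0.74$.

A value query reveals one linear functional of one $\zeta_i$, and a block query reveals $d/B$ of them.
If (a) fails, at most $nd/2$ functionals are revealed.
Given the transcript, the $\zeta_i$ are independent Gaussians.
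The covariance of $\zeta_i$ is $\sigma^2$ times the projector onto the orthogonal complement of its revealed directions.
Hence $\hat\xB-\bar\zeta$ is conditionally Gaussian, with a covariance $\Sigma$ satisfying
\[
\mathrm{tr}\,\Sigma\ge\frac{\sigma^2}{n^2}\cdot\frac{nd}2=\frac{R^2}{200}.
\]
Put $a=L/(2\epsilon)$.
The output is $\epsilon$-accurate exactly when $a\|\hat\xB-\bar\zeta\|^2\le1$.
The conditional probability of this event is at most
\[
e\,\EBB e^{-a\|\hat\xB-\bar\zeta\|^2}\le\frac e{\sqrt{\det(I+2a\Sigma)}}\le\frac e{\sqrt{1+\kappa/200}}\le\frac e4<0.7,
\]
because $\kappa\ge3000$. This is a contradiction. \qed

\subsection{Part (b)}
We use a chain of random directions with a small slack in each link, following \cite{ws}.
Each link is given to a random component, a device also used for nonconvex sums in \cite{zhou}.
Put
\[
T=\Big\lfloor\tfrac19\sqrt{\kappa/n}\Big\rfloor,\quad q=\lceil128T^2\log(B\kappa)\rceil,\quad n'=\lfloor n/2\rfloor,\quad b=\frac R{\sqrt{JT}},\quad\gamma=\frac b{4T}.
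\]
Since $T\ge\frac1{18}\sqrt{\kappa/n}$ and $n'\ge n/3$, we have $n'T/16\ge\sqrt{n\kappa}/1000$.
It therefore suffices to show that a method with
\[
Q:=JQ_0+Q_1\le n'JT/16
\]
fails with probability at least $1/2$.

\paragraph{The instance.}
Form $J$ disjoint groups of $\lfloor B/J\rfloor$ blocks.
Each group has at least $d/(2J)\ge Tq$ coordinates.
We make the following construction independently in each group $j$, and omit $j$ where possible.

Choose $T$ disjoint sets of $q$ coordinates.
Let $\uB_t$ have independent uniform entries $\pm q^{-1/2}$ on the $t^{th}$ set and zeros elsewhere.
Let $Y$ be the set of vectors of the group whose restriction to each of the $T$ sets has norm at most $b$.
Define $\xi_0(\yB)=b$ and $\xi_t(\yB)=\langle\uB_t,\yB\rangle$.
For $1\le t\le T$, \emph{link} $t$ is the constraint
\[
\xi_{t-1}(\yB)-\xi_t(\yB)\le\gamma .
\]
Its \emph{owner} $o_t$ is drawn independently and uniformly, from $\{1,\dots,n'\}$ if $t$ is odd and from $\{n'+1,\dots,2n'\}$ if $t$ is even.
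Let $Y_{j,i}$ consist of the points of $Y$ that satisfy all links of group $j$ owned by $i$.
With $\xB^{(j)}$ the part of $\xB$ in group $j$, set
\[
f_i(\xB)=\frac L2\sum_{j=1}^J\dist^2(\xB^{(j)},Y_{j,i}).
\]
Each $f_i$ is convex and $L$-smooth.
The point equal to $b\sum_t\uB_t$ in every group, and zero elsewhere, has norm $R$ and objective value $0$.
So every instance is admissible.

A \emph{projection query} $(j,i,\vB)$ returns the projection of $\vB$ onto $Y_{j,i}$.
One projection query simulates a block query, and $J$ of them simulate a value query.
We may thus assume that the method makes at most $Q$ projection queries.
We may also assume $\hat\xB^{(j)}\in Y$, because projecting onto $Y$ increases no distance to a subset of $Y$.

\paragraph{An idealized oracle.}
This oracle keeps a level $k_j$ for each group, initially $0$.
On a query $(j,i,\vB)$, it first increases $k_j$ by one if $k_j<T$ and $i$ owns link $k_j+1$.
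It then projects $\vB$ onto the points of $Y$ that satisfy the links $t\le k_j$ owned by $i$.
We run the method against this oracle.

Call an answer $\yB$, or a final output $\yB=\hat\xB^{(j)}$, \emph{bad} if $|\xi_t(\yB)|>\gamma/2$ for some $t$ above the current level of its group.
The run up to that time does not depend on the directions $\uB_t$ above that level, and $\yB\in Y$.
For each such $t$, Hoeffding's inequality bounds the conditional probability by
\[
2\exp\Big(-\frac{q\gamma^2}{8b^2}\Big)=2\exp\Big(-\frac q{128T^2}\Big)\le\frac2{B\kappa}.
\]
There are at most $T(Q+J)\le nBT^2\le B\kappa/81$ pairs $(\yB,t)$.
A bad vector therefore occurs with probability less than $1/4$.

Consider an answer $\yB$ to a query $(j,i,\vB)$ that is not bad, and let $k$ be the level after the query.
Then $\yB$ satisfies every link $t\ge k+2$.
Link $k+1$, if it exists, is not owned by $i$.
This is clear if the level did not increase.
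If it did, then $i$ owns link $k$, and consecutive links have different owners.
Thus $\yB\in Y_{j,i}$.
As $\yB$ is the projection of $\vB$ onto a superset of $Y_{j,i}$, it is the true answer.
So the idealized and true runs coincide when no bad vector occurs.

\paragraph{Levels rise slowly.}
Fix a group $j$ and a level $k<T$.
Let $M_{j,k}$ count the queries to group $j$ that are issued while $k_j=k$.
Condition on all the random data except the owner of link $k+1$ in that group.
Consider the run in which the oracle never lets this group leave level $k$.
Suppose it tries $r\le n'$ distinct possible owners of link $k+1$ in the queries to group $j$ at that level.

The idealized run agrees with this run until the true owner is tried.
The group therefore passes level $k$ with conditional probability $r/n'$.
The $s^{th}$ candidate is reached with probability $1-(s-1)/n'$, so the conditional mean of $M_{j,k}$ is at least
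\[
\sum_{s=1}^r\Big(1-\frac{s-1}{n'}\Big)\ge\frac r2 .
\]
Hence group $j$ passes level $k$ with probability at most $2\EBB M_{j,k}/n'$.
Summing over $j$ and $k$, the final levels satisfy $\EBB\sum_jk_j\le2Q/n'\le JT/8$.
By Markov's inequality, the probability that at least $J/2$ groups reach level $T$ is at most $1/4$.

\paragraph{The final gap.}
With probability at least $1/2$, no bad vector occurs and more than $J/2$ groups end below level $T$.
In such a group, $\yB=\hat\xB^{(j)}$ satisfies $\xi_T(\yB)\le\gamma/2\le b/4$.
The violations $v_t=[\xi_{t-1}(\yB)-\xi_t(\yB)-\gamma]_+$ then obey
\[
\sum_tv_t\ge b-\frac b4-T\gamma=\frac b2,\qquad\text{so}\qquad\sum_tv_t^2\ge\frac{b^2}{4T}.
\]
The links owned by one component have indices of equal parity.
Their normals $\uB_{t-1}-\uB_t$, with $\uB_0=0$, are therefore orthogonal, and they have squared norm at most $2$.
It follows that $\dist^2(\yB,Y_{j,i})\ge\frac12\sum_{t:\,o_t=i}v_t^2$.
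Summing over the components and these groups,
\[
\FB(\hat\xB)\ge\frac L{2n}\cdot\frac J2\cdot\frac12\cdot\frac{b^2}{4T}=\frac{LR^2}{32nT^2}\ge\frac{81}{32}\epsilon>\epsilon .
\]
The minimum of $\FB$ is $0$, so the method fails with probability at least $1/2$. \qed

\end{document}
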